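# Extremal real perturbations and global computation of the real pseudospectral abscissa for a class of nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study eigenvalue problems $\big(\sum_{j=1}^m A_jp_j(\lambda)\big)v=0$ of dimension $n\ge2$, with entire functions $p_j$, in which each matrix $A_j$ has its own *real* perturbation, bounded in the spectral norm. We prove that every boundary point of the real pseudospectrum is produced by perturbations that are scaled rotations from one common plane onto another. Except in a degenerate case, one complex parameter determines all the angles.

It follows that the real pseudospectral abscissa of a matrix polynomial with rational data, whose leading coefficient stays invertible, can be computed globally to $b$ bits in time polynomial in $b$ and the input length. Neither the dimension nor the number of independently perturbed matrices is fixed. For retarded delay equations the time is also polynomial in the product of the largest delay and an a priori eigenvalue bound.

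We further obtain an exact three-parameter characterization of the real backward error. We show that the scaling method behind the classical real stability radius formula is not exact for this problem, and give a formula of that type which is correct within a factor $\sqrt2$. Finally, we extend Kharitonov's theorem to matrix polynomials whose coefficients lie in spectral norm balls and whose leading coefficient stays invertible.

**Keywords.** Real pseudospectrum, nonlinear eigenvalue problem, real stability radius, Kharitonov's theorem, computational complexity.

## 1. Introduction

The matrices in a model of a vibrating structure or a delayed feedback loop are real, and each is known to its own accuracy. Robust stability of such a model is therefore a question about several independent real perturbations. Consider

$$F_\Delta(\lambda)v=0,\qquad F_\Delta(\lambda):=\sum_{j=1}^m(A_j+\delta A_j)p_j(\lambda),\tag{1.1}$$

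where $A_j\in\mathbb C^{n\times n}$ and the $p_j$ are entire. Given $\epsilon\ge0$ and weights $w_j\in(0,\infty]$, we call $\Delta=(\delta A_1,\dots,\delta A_m)$ *admissible* if

$$\delta A_j\in\mathbb R^{n\times n},\qquad \|\delta A_j\|_2\le\epsilon_j:=\epsilon/w_j,\qquad 1\le j\le m.\tag{1.2}$$

The real pseudospectrum, which is a closed set, and its abscissa are

$$\Lambda^{\mathbb R}_\epsilon:=\bigcup_{\Delta\text{ admissible}}\{\lambda:\det F_\Delta(\lambda)=0\},\qquad \alpha^{\mathbb R}_\epsilon:=\sup\{\Re\lambda:\lambda\in\Lambda_\epsilon^{\mathbb R}\}.$$

If complex perturbations are allowed, the pseudospectrum is given by $\sigma_n(F_0(\lambda))\le\sum_j\epsilon_j|p_j(\lambda)|$, see [12, 18]. Michiels and Guglielmi [13] showed that its boundary is generated by

$$\delta A_j=-\epsilon_j\frac{\overline{p_j(\lambda)}}{|p_j(\lambda)|}\,uv^*,\tag{1.3}$$

with unit vectors $u,v$ independent of $j$. They based a locally convergent iteration on this property and named additional structure on the perturbations as future work. Recent iterations of this kind are described in [1].

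For a single real perturbation the basic result is due to Qiu, Bernhardsson, Rantzer, Davison, Young and Doyle [17].

**Proposition 1.1.** *For a complex matrix $M$, the infimum of $\|X\|_2$ over real $X$ with $\det(I-XM)=0$ is the reciprocal of*

$$\inf_{0<\gamma\le1}\sigma_2\begin{bmatrix}\Re M&-\gamma\,\Im M\\ \gamma^{-1}\Im M&\Re M\end{bmatrix}.$$

This formula extends to polynomial and delay problems when the $\delta A_j$ are stacked and bounded jointly [5, 8, 18]. Under (1.2), however, there are $m$ independent real blocks. To our knowledge, neither an exact reduction to a fixed number of parameters nor a polynomial-time global algorithm was known for this problem. Low-rank iterations for real perturbations [2, 4, 7] search for local extrema. Robust stability with arbitrarily placed independent real blocks is NP-hard [15].

Our starting point is a real counterpart of (1.3). Theorem 3.2 shows that, for $n\ge2$, the boundary of $\Lambda_\epsilon^{\mathbb R}$ is generated by

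$$\delta A_j=-2\epsilon_j\Re(\beta_jxy^*),\qquad \beta_j=\frac{\overline{p_j(\lambda)+t\,\overline{p_j(\lambda)}}}{\big|p_j(\lambda)+t\,\overline{p_j(\lambda)}\big|}.\tag{1.4}$$

Here $|t|\le1$, and $x,y$ are unit vectors with $x^Tx=y^Ty=0$. If the denominator vanishes, $\beta_j$ is some unimodular number. Extremal perturbations of rank two are familiar for one block [7, 17]. The point of (1.4) is that all blocks share both planes and their orientation, and that the phases are tied together by $t$.

The main consequence is Theorem 4.4, a global algorithm for $\alpha_\epsilon^{\mathbb R}$ whose cost is polynomial under the assumptions of Section 2. It combines (1.4) with a rational parametrization of the phases and with an algorithm of Grigoriev and Pasechnik [6], which extends work of Barvinok [3]. The exponent in the cost bound is large, and we make no claim of practical efficiency.

Section 2 contains examples and assumptions. Section 3 describes the extremal perturbations and the algorithm, which is analyzed in Section 4. Section 5 treats singular value characterizations, and Section 6 the extension of Kharitonov's theorem. Section 7 concludes. Perturbations with shape matrices are covered in Appendix A.

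**Notation.** Singular values are ordered decreasingly. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\langle X,N\rangle=\operatorname{tr}X^TN$ for real matrices. A *contraction* is a real matrix of norm at most one.

The set of unit isotropic vectors is
$$\mathcal I:=\{x\in\mathbb C^n:x^*x=1,\ x^Tx=0\}.$$
For $x\in\mathcal I$, the vectors $x,\bar x$ are orthonormal, and $\Pi_x$ is the real plane spanned by $\Re x$ and $\Im x$. A complex number is called rational if its real and imaginary parts are rational.

## 2. Examples and assumptions

We assume $n\ge2$ throughout. The structural results need no further assumption on (1.1).

For the algorithm, the $A_j$ and $\epsilon_j$ are rational, $L$ is the binary length of the input, and time is measured in bit operations. The $k$th Taylor coefficient of each $p_j$ at zero must be computable within $2^{-b}$ in time polynomial in $L,k,b$. We also need a priori bounds.

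**Assumption 2.1.** *Integers $R\ge1$ and $H\ge2$ are given such that*

1. *$\Lambda_\epsilon^{\mathbb R}$ has a globally rightmost point in $|\lambda|\le R$;*
2. *$(\|A_j\|+\epsilon_j)|p_j(\lambda)|\le H/m$ for $|\lambda|\le5R$ and all $j$;*
3. *$\sigma_n(F_\Delta(R))\ge1/H$ for every admissible $\Delta$.*

For the *polynomial eigenvalue problem* we index the terms by degree:

$$F_\Delta(\lambda)=\sum_{j=0}^d(A_j+\delta A_j)\lambda^j,\qquad d\ge1,\qquad \epsilon_d<\sigma_n(A_d).\tag{2.1}$$

Choose $R\ge1$ with
$$R(\sigma_n(A_d)-\epsilon_d)\ge1+\sum_{j<d}(\|A_j\|+\epsilon_j).$$
Then $\sigma_n(F_\Delta(\lambda))\ge1$ for $|\lambda|\ge R$. The matrix $A_d^*A_d-\epsilon_d^2I$ is rational and positive definite, so its determinant and norm give $\sigma_n(A_d)-\epsilon_d\ge2^{-\operatorname{poly}(L)}$. Suitable $R$ and $H$ can therefore be computed in polynomial time.

For the *delay eigenvalue problem*

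$$F_\Delta(\lambda)=\lambda I-\sum_j(B_j+\delta B_j)e^{-\lambda\tau_j},\qquad 0\le\tau_j\le\tau_{\max},\tag{2.2}$$

with rational delays, suppose that $\alpha_\epsilon^{\mathbb R}\ge-a_0$ for a known $a_0\ge0$. Any nominal eigenvalue gives such a bound. We can then take
$$R\ge1+e^{a_0\tau_{\max}}\sum_j(\|B_j\|+\epsilon_j),\qquad \log H=O(L+\log R+R\tau_{\max}).$$

## 3. Computing the real pseudospectral abscissa

We identify the extremal perturbations in §3.1 and derive the algorithm in §3.2.

### 3.1. Theoretical foundation

For $x,y\in\mathcal I$ and $\beta\in\mathbb C$, put

$$X(\beta):=2\Re(\beta xy^*)=\beta xy^*+\bar\beta\,\bar xy^T.\tag{3.1}$$

This real matrix has norm $|\beta|$. If $|\beta|=1$, it maps $\Pi_y$ isometrically onto $\Pi_x$ and vanishes on $\Pi_y^\perp$.

Every nonzero $v\in\mathbb C^n$ is a positive multiple of $y+\nu\bar y$ for some $y\in\mathcal I$ and $|\nu|\le1$. To see this, choose $\Pi_y$ to contain $\Re v$ and $\Im v$, and expand $v$ in $y,\bar y$. Interchange these vectors if necessary, and adjust the phase of $y$. The vectors $\Re v,\Im v$ are independent exactly when $|\nu|<1$.

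For $F\in\mathbb C^{n\times n}$ and $c\in\mathbb C^m$, define the continuous function

$$\eta(F,c):=\min\Big\{\sigma_n\Big(F+\sum_jc_j\Delta_j\Big):\Delta_1,\dots,\Delta_m\text{ contractions}\Big\}.$$

**Lemma 3.1.** *Suppose that $\eta(F,c)>0$, or that $(F,c)$ is a limit of pairs with this property. Then there are $x,y\in\mathcal I$, numbers $|\mu|,|\nu|\le1$, and unimodular $\beta_j$ with*

$$\beta_j(c_j+\mu\bar\nu\,\bar c_j)=|c_j+\mu\bar\nu\,\bar c_j|,\qquad 1\le j\le m,\tag{3.2}$$

*such that*

$$T=F-\sum_jc_jX(\beta_j),\qquad u=\frac{x+\mu\bar x}{\sqrt{1+|\mu|^2}},\qquad v=\frac{y+\nu\bar y}{\sqrt{1+|\nu|^2}}$$

*satisfy $Tv=\eta u$ and $T^*u=\eta v$, where $\eta=\eta(F,c)$.*

*Proof.* The conclusions are closed conditions on variables in a compact set, so it suffices to treat $\eta>0$. Indices with $c_j=0$ can be omitted. Take a minimizing tuple $(\Delta_j)$, put $T=F+\sum_jc_j\Delta_j$, and choose unit vectors with $Tv=\eta u$ and $T^*u=\eta v$. Write $u,v$ in the stated form.

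We use two observations.

(a) Let $T'$ come from another tuple of contractions, and suppose that $T'v=Tv$ or $T'^*u=T^*u$. Since $\sigma_n(T')\ge\eta$, this tuple is also minimizing, with the same singular pair $(u,v)$.

(b) The vector $\eta u$ has minimal norm in the convex set of all vectors $(F+\sum_jc_j\Delta_j')v$. Hence each $-\Delta_j$ maximizes, over contractions $X$, the function
$$\Re(c_ju^*Xv)=\langle X,N_j\rangle,\qquad N_j:=\Re(\bar c_juv^*).$$

A maximizer in (b) maps each right singular vector of $N_j$ with nonzero singular value to its left singular vector, and its transpose does the reverse. Thus any two maximizers agree on the row space of $N_j$, and their transposes agree on its column space.

*Case 1: $|\mu\nu|<1$.* Put

$$g_j=c_j+\mu\bar\nu\,\bar c_j,\qquad h_j=\nu c_j+\mu\bar c_j.$$

Then $g_j\ne0$, so (3.2) determines $\beta_j$. Expanding the squares gives

$$|g_j|^2-|h_j|^2=|c_j|^2(1-|\mu|^2)(1-|\nu|^2)\ge0.\tag{3.3}$$

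Up to a positive factor, $N_j$ equals

$$[x\ \ \bar x]\begin{bmatrix}\bar g_j&\bar h_j\\h_j&g_j\end{bmatrix}[y\ \ \bar y]^*
=[x\ \ \bar x]\begin{bmatrix}\beta_j&0\\0&\bar\beta_j\end{bmatrix}\begin{bmatrix}|g_j|&\overline{\beta_jh_j}\\\beta_jh_j&|g_j|\end{bmatrix}[y\ \ \bar y]^*.$$

By (3.3), the last $2\times2$ matrix is positive semidefinite. So $X(\beta_j)$ is a polar factor of $N_j$, and hence a maximizer in (b).

If $|\mu|<1$, the row space of $N_j$ is spanned by $\Re v,\Im v$, and therefore $\Delta_jv=-X(\beta_j)v$ for every $j$. If $|\nu|<1$, its column space is spanned by $\Re u,\Im u$, and therefore $\Delta_j^Tu=-X(\beta_j)^Tu$ for every $j$. In either case, (a) allows us to replace all $\Delta_j$ by $-X(\beta_j)$.

*Case 2: $|\mu|=|\nu|=1$.* Now $u,v$ are multiples of real unit vectors $u_0\in\Pi_x$ and $v_0\in\Pi_y$. Complete $u_0$ to an orthonormal basis $u_0,u_1$ of $\Pi_x$. Define

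$$d_j=\Delta_j^Tu_0,\qquad W_j=I-d_jd_j^T\succeq0,\qquad f_j=\frac{W_jv_0}{\sqrt{v_0^TW_jv_0}},$$

with $f_j=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $f_jf_j^T\preceq W_j$. Hence $\Delta_j'=u_0d_j^T+u_1f_j^T$ is a contraction. It satisfies $\Delta_j'^Tu_0=\Delta_j^Tu_0$, so by (a) we may replace $\Delta_j$ by $\Delta_j'$.

Each $\Delta_j'v_0$ is a unit vector in $\Pi_x$. As $\beta$ runs over the unit circle, $-X(\beta)v_0$ runs over all such vectors. Choose $\beta_j$ with $-X(\beta_j)v_0=\Delta_j'v_0$, and apply (a) again.

Finally, apply (b) to this last tuple. Since $\Re(c_ju^*X(\beta)v)$ is a positive multiple of $\Re\big(\beta(c_j+\mu\bar\nu\bar c_j)\big)$, we obtain (3.2). □

**Theorem 3.2.** *Let $n\ge2$, $\lambda\in\partial\Lambda_\epsilon^{\mathbb R}$, and $c_j=\epsilon_jp_j(\lambda)$. There are $x,y\in\mathcal I$, numbers $|\mu|,|\nu|\le1$, and unimodular $\beta_j$ satisfying (3.2), such that $\lambda$ is an eigenvalue of (1.1) for*

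$$\delta A_j=-2\epsilon_j\Re(\beta_jxy^*),\qquad 1\le j\le m.\tag{3.4}$$

*Corresponding left and right eigenvectors are $x+\mu\bar x$ and $y+\nu\bar y$.*

*Proof.* The function $z\mapsto\eta\big(F_0(z),(\epsilon_jp_j(z))_j\big)$ vanishes exactly on $\Lambda_\epsilon^{\mathbb R}$. It is therefore zero at $\lambda$ and positive along a sequence converging to $\lambda$. Apply Lemma 3.1. □

This proves (1.4), with $t=\mu\bar\nu$. No simplicity of eigenvalues or smoothness of the boundary is required.

### 3.2. Algorithm

The perturbations (3.4) change the characteristic matrix by

$$-\zeta_+xy^*-\zeta_-\bar xy^T,\qquad \zeta_+=\sum_jc_j\beta_j,\quad \zeta_-=\sum_jc_j\bar\beta_j.$$

Formula (3.2) is not yet suitable for algebraic computation. It contains $m$ square roots, whose elimination can produce an exponential degree, and it leaves some phases undetermined. We remove both difficulties by a rational parametrization, using a variant of Newman's approximation of the sign function [16].

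Given $0<\kappa<1$, put

$$J=\lceil\log_2(2m/\kappa)\rceil,\qquad q(\rho)=\prod_{k=0}^J(\rho+2^{-k})^{2J},\qquad \psi(\rho)=\frac{q(\rho)-q(-\rho)}{q(\rho)+q(-\rho)}.$$

The function $\psi$ is odd. Write $\psi(\rho)=\rho\,\chi(\rho^2)$, and extend it to $s\in\mathbb C$ by $\psi(s)=s\,\chi(|s|^2)$. This is a rational function of $\Re s,\Im s$ of degree $O(J^2)$, with a positive denominator.

**Lemma 3.3.** *We have $|\psi|\le1$ on $\mathbb C$. For all $c\in\mathbb C^m$ and $|\beta_j|\le1$, there is $z\in\mathbb C^2$ such that $\tilde\beta_j=\psi(\bar c_jz_1+c_jz_2)$ satisfy*

$$\sum_jc_j\tilde\beta_j=(1-\kappa)\sum_jc_j\beta_j,\qquad \sum_j\bar c_j\tilde\beta_j=(1-\kappa)\sum_j\bar c_j\beta_j.\tag{3.5}$$

*Proof.* For $\rho\ge0$ we have $0\le q(-\rho)/q(\rho)\le1$, so $0\le\psi(\rho)\le1$. If $2^{-J}\le\rho\le1$, one of the ratios $|\rho-2^{-k}|/(\rho+2^{-k})$ is at most $1/3$. Hence
$$\psi(\rho)\ge1-2\cdot9^{-J}\ge1-\kappa/2\qquad\text{for }\kappa/(2m)\le\rho\le1.$$

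Let $\mathcal S\subset\mathbb C^m$ be the complex span of $c$ and $\bar c$. On $\{s\in\mathcal S:\|s\|_1\le1\}$, minimize the smooth function

$$\Phi(s)=\sum_j\left(\int_0^{|s_j|}\psi(\rho)\,d\rho-(1-\kappa)\Re(\bar\beta_js_j)\right).$$

If $\|s\|_1=1$, the components of modulus below $\kappa/(2m)$ contribute at most $\kappa/2$ to this norm. The outward radial derivative of $\Phi$ is then at least
$$\sum_j|s_j|\psi(|s_j|)-(1-\kappa)\ge(1-\kappa/2)^2-(1-\kappa)>0.$$

So a minimizer has $\|s\|_1<1$. Its gradient, with components $\psi(s_j)-(1-\kappa)\beta_j$, is orthogonal to $\mathcal S$. This is (3.5). □

**Algorithm 1** (real pseudospectral abscissa to accuracy $\delta=2^{-b}$, $b\ge1$).

1. Set $\varrho=\frac14H^{-6n\lceil\log_2(8R/\delta)\rceil}$ and $\kappa=\varrho/(2H)$. Compute polynomials $\tilde p_j$ with rational coefficients such that
$$\sum_j(\|A_j\|+\epsilon_j)|p_j(\lambda)-\tilde p_j(\lambda)|\le\varrho\qquad(|\lambda|\le R).\tag{3.6}$$
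2. Put $\tilde F=\sum_jA_j\tilde p_j$. With $c_j=\epsilon_j\tilde p_j(\lambda)$ and $\tilde\beta_j=\psi(\bar c_jz_1+c_jz_2)$, form
$$\zeta_+(\lambda,z)=\sum_jc_j\tilde\beta_j,\qquad \zeta_-(\lambda,z)=\sum_jc_j\overline{\tilde\beta_j}.$$
3. Set $a_-=-R$ and $a_+=R$. While $a_+-a_->\delta$, let $a=(a_-+a_+)/2$ and decide whether there are $\lambda\in\mathbb C$, $z\in\mathbb C^2$ and $x,y\in\mathcal I$ with
$$\Re\lambda\ge a,\quad|\lambda|\le R,\quad \sigma_n\big(\tilde F(\lambda)-\zeta_+xy^*-\zeta_-\bar xy^T\big)\le2\varrho.\tag{3.7}$$
If so, set $a_-=a$. Otherwise set $a_+=a$.
4. Return $a_-$.

## 4. Convergence and complexity analysis

We first show that (3.7) can be decided in polynomial time, and then that it locates the globally rightmost point.

### 4.1. Cost of one test

We use the following consequence of [6, Theorem 1.2].

**Proposition 4.1.** *Fix $k$. Let $q_1,\dots,q_k$ be integer polynomials of degree at most two in $N$ variables, and let $p$ be an integer polynomial of degree $d$ in $k$ variables. Whether $p(q_1,\dots,q_k)$ has a real zero can be decided in time polynomial in $N$, $d$ and the bit length of the coefficients.*

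**Lemma 4.2.** *Let $\tilde F(\lambda)=\sum_{k=0}^\ell C_k\lambda^k$. Let $\zeta_\pm$ be rational functions of the six real coordinates of $(\lambda,z)$, with a common positive denominator. Suppose that all coefficients and $a$, $R\ge0$, $\varrho\ge0$ are rational. Then (3.7) is decidable in time polynomial in the length of the densely encoded data.*

*Proof.* Introduce vectors $v_0,\dots,v_\ell\in\mathbb C^n$ and real slack variables $s_1,s_2,s_3$. Abbreviate
$$w=\sum_kC_kv_k,\qquad \xi_+=\zeta_+y^*v_0,\qquad \xi_-=\zeta_-y^Tv_0.$$
Condition (3.7) is equivalent to solvability of

$$\begin{gathered}
\|v_0\|^2=\|x\|^2=\|y\|^2=1,\qquad x^Tx=y^Ty=0,\\
\sum_{k<\ell}\|v_{k+1}\|^2-2\Re\Big(\bar\lambda\sum_{k<\ell}v_k^*v_{k+1}\Big)+|\lambda|^2\sum_{k<\ell}\|v_k\|^2=0,\\
\Re\lambda=a+s_1^2,\qquad |\lambda|^2+s_2^2=R^2,\\
\|w\|^2-2\Re(\xi_+w^*x+\xi_-w^*\bar x)+|\xi_+|^2+|\xi_-|^2+s_3^2=4\varrho^2.
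\end{gathered}$$

Indeed, the second line says $\sum_k\|v_{k+1}-\lambda v_k\|^2=0$, which gives $w=\tilde F(\lambda)v_0$. The last line says $\|w-\xi_+x-\xi_-\bar x\|\le2\varrho$.

The vector unknowns occur only through the three sums in the second line and through
$$\|v_0\|^2,\ \|x\|^2,\ \|y\|^2,\ x^Tx,\ y^Ty,\ \|w\|^2,\ w^*x,\ w^*\bar x,\ y^*v_0,\ y^Tv_0.$$
Their real and imaginary parts, together with the nine real scalar unknowns, are a fixed number of polynomials of degree at most two. Clear denominators and add the squares of the real equations. Proposition 4.1 applies to the result. □

### 4.2. Convergence of the bisection

The test allows a small complex residual. The next lemma converts this into a small error in $\lambda$ while keeping the perturbation real.

**Lemma 4.3.** *Let Assumption 2.1 hold, with $\delta,\varrho$ as in Algorithm 1. If $\Delta$ is admissible, $|\lambda|\le R$, and $\sigma_n(F_\Delta(\lambda))\le3\varrho$, then $F_\Delta$ has an eigenvalue within $\delta$ of $\lambda$.*

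*Proof.* The entire function $g=H^{-n}\det F_\Delta$ satisfies $|g|\le1$ on the disc of radius $5R$ about zero. Moreover, $|g(\lambda)|\le3\varrho$ and $|g(R)|\ge H^{-2n}$.

Suppose that $g$ has no zero within $\delta$ of $\lambda$. Harnack's inequality for $-\log|g|$ gives $|g|\le(3\varrho)^{1/3}$ on the disc of radius $\delta/2$ about $\lambda$. Apply Hadamard's three circles theorem with center $\lambda$ and radii $\delta/2$, $2R$, $4R$. Since $|R-\lambda|\le2R$, it yields
$$|g(R)|\le(3\varrho)^{1/(3\log_2(8R/\delta))}<H^{-2n},$$
a contradiction. □

**Theorem 4.4.** *Let $n\ge2$. Under the input conventions of Section 2 and Assumption 2.1, Algorithm 1 computes $\alpha_\epsilon^{\mathbb R}$ within $2^{-b}$ in time polynomial in $L$, $b$, $\log R$ and $\log H$. In particular:*

1. *For matrix polynomials (2.1), the time is polynomial in $L$ and $b$.*
2. *For delay problems (2.2), with $R$ chosen as in Section 2, it is polynomial in $L$, $b$, $\log R$ and $R\tau_{\max}$.*

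*The dimension, the degree and the number of delays are part of the input.*

*Proof.* Suppose that $\alpha_\epsilon^{\mathbb R}\ge a$, and take a rightmost point $\lambda$ with $|\lambda|\le R$. It is a boundary point, so Theorem 3.2 provides perturbations (3.4) for which $F_\Delta(\lambda)$ is singular. Replacing $p_j$ by $\tilde p_j$ changes this matrix by at most $\varrho$ in norm. Multiplying the perturbations by $1-\kappa$ changes it by at most a further $\kappa(H+\varrho)\le\varrho$. By Lemma 3.3, the resulting matrix has the form in (3.7). Hence the test succeeds.

Conversely, suppose that the test succeeds. The perturbations $\delta A_j=-\epsilon_jX(\tilde\beta_j)$ are admissible, because $|\psi|\le1$. By (3.6), $\sigma_n(F_\Delta(\lambda))\le3\varrho$. Lemma 4.3 gives $\alpha_\epsilon^{\mathbb R}\ge a-\delta$.

The bisection therefore maintains $a_--\delta\le\alpha_\epsilon^{\mathbb R}\le a_+$, which proves the error bound.

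It remains to bound the cost. The quantities $\log(1/\varrho)$ and $J$ are polynomially bounded. By Cauchy's estimates and Assumption 2.1, rounded Taylor polynomials of degree $\ell=O(\log(H/\varrho))$ satisfy (3.6). Over a common denominator, $\zeta_\pm$ have degree $O(m\ell J^2)$ in six real variables, and their coefficients have polynomial bit length. Lemma 4.2 applies to each of the $O(b+\log R)$ tests. The special cases follow from Section 2. □

## 5. Characterizations by singular values

Fix $\lambda$, and put $F=F_0(\lambda)$ and $c_j=p_j(\lambda)/w_j$. We discard zero $c_j$, and assume that some remain and that $F$ is nonsingular. The real backward error is

$$r:=\min\Big\{\max_j\|\Delta_j\|:\Delta_j\in\mathbb R^{n\times n},\ \det\Big(F+\sum_jc_j\Delta_j\Big)=0\Big\}.$$

Thus $\lambda\in\Lambda_\epsilon^{\mathbb R}$ exactly when $r\le\epsilon$. The number $r$ is finite, since a real matrix can map an isotropic vector to any prescribed vector.

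We regard $\mathbb C^n$ as $\mathbb R^{2n}$ with inner product $\Re(u^*v)$, so a real-linear map on it has $2n$ singular values. A *scaling* is an invertible real-linear map on $\mathbb C$, applied componentwise. Scalings commute with real matrices.

Call a pair of scalings $(\Gamma_1,\Gamma_2)$ *normalized* if $\|\Gamma_1(\sum_jc_j\Delta_j)\Gamma_2\|\le1$ for all contractions $\Delta_j$. A singular complex matrix has a kernel of real dimension at least two. Hence every normalized pair satisfies

$$\sigma_{2n-1}(\Gamma_1F\Gamma_2)\le r.\tag{5.1}$$

### 5.1. An exact characterization with three parameters

Write $L_\mu z=z+\mu\bar z$. This map is symmetric, and it is positive definite for $|\mu|<1$. For $|\mu|,|\nu|<1$, determine $\beta_j$ by (3.2) and define, by composition of real-linear maps,

$$T_j=L_\mu c_jL_\nu,\qquad P=\sum_jT_j\beta_j,\qquad Q=\sum_j\beta_jT_j.$$

In the notation of (3.3), $T_jz=g_jz+h_j\bar z$. Consequently $P_j:=T_j\beta_j$ and $Q_j:=\beta_jT_j$ are symmetric, with eigenvalues $|g_j|\pm|h_j|>0$. We obtain a real $2n\times2n$ matrix

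$$M(\mu,\nu):=P^{-1/2}L_\mu FL_\nu Q^{-1/2}.$$

**Theorem 5.1.** *The backward error $r$ is the smallest $\sigma>0$ for which*

$$FL_\nu y=\sigma\sum_jc_jL_\nu(\beta_jx),\qquad F^*L_\mu x=\sigma\sum_j\bar c_jL_\mu(\bar\beta_jy)\tag{5.2}$$

*has a solution with $x,y\in\mathcal I$, $|\mu|\le1$, $0\le\nu\le1$, and unimodular $\beta_j$ satisfying (3.2). For $|\mu|,\nu<1$, the following also hold.*

1. *Equations (5.2) say that $\sigma$ is a singular value of $M(\mu,\nu)$, with left and right singular vectors $P^{1/2}x$ and $Q^{1/2}y$.*
2. *We have $\sigma_{2n-1}(M(\mu,\nu))\le r$. Hence a solution as above with $\sigma=\sigma_{2n-1}(M(\mu,\nu))$ is globally optimal.*

*Proof.* For $x,y\in\mathcal I$,
$$X(\beta)L_\nu y=L_\nu(\beta x),\qquad X(\beta)^TL_\mu x=L_\mu(\bar\beta y).$$
So (5.2) says that $L_\nu y$ and $L_\mu x$ are right and left null vectors of $F-\sigma\sum_jc_jX(\beta_j)$. Every solution therefore has $\sigma\ge r$.

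Conversely, $\eta(F,\rho c)>0$ for $0\le\rho<r$, whereas $\eta(F,rc)=0$. Lemma 3.1 gives a solution with $\sigma=r$. For $|\omega|=1$, the substitution
$$(x,y,\mu,\nu)\mapsto(\omega x,\omega y,\omega^2\mu,\omega^2\nu)$$
preserves all conditions, so we can make $\nu$ nonnegative.

For assertion 1, apply $L_\mu$ and $L_\nu$ to the two equations. They become $(L_\mu FL_\nu)y=\sigma Px$ and $(L_\nu F^*L_\mu)x=\sigma Qy$, and the maps on the left are adjoint to each other.

For assertion 2, note that $T_j=P_j^{1/2}\bar\beta_jQ_j^{1/2}$. For contractions $\Delta_j$ and arbitrary $u,v$,
$$\Re\Big(u^*\sum_jT_j\Delta_jv\Big)\le\sum_j\|P_j^{1/2}u\|\,\|Q_j^{1/2}v\|\le\|P^{1/2}u\|\,\|Q^{1/2}v\|.$$
Thus $(P^{-1/2}L_\mu,L_\nu Q^{-1/2})$ is normalized, and (5.1) applies. □

### 5.2. Accuracy of scaling bounds

Let $s$ be the supremum of the left-hand side of (5.1) over all normalized pairs. Call the $c_j$ *collinear* if they lie on one line through the origin. In that case the perturbations merge into one real block, and Proposition 1.1 gives $s=r$. This identity does not extend to any other configuration of the $c_j$.

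**Proposition 5.2.** *If the $c_j$ are not collinear and $F=\operatorname{diag}(1,i)$, then $s\le1/\sum_j|c_j|<r$.*

*Proof.* Take a normalized pair, and put $\vartheta=|\det\Gamma_1\det\Gamma_2|^{1/2}$, with determinants taken on $\mathbb R^2$. The map $\Gamma_1F\Gamma_2$ is a direct sum of two real $2\times2$ matrices with determinants of modulus $\vartheta^2$. Hence $\sigma_3(\Gamma_1F\Gamma_2)\le\vartheta$.

Let $S_j$ be the real $2\times2$ matrix of $\Gamma_1c_j\Gamma_2$, and identify $v$ with $V=[\Re v\ \ \Im v]$. Normalization says that $V\mapsto\sum_j\Delta_jVS_j^T$ does not increase the Frobenius norm. Take $V=I$ and orthogonal $\Delta_j$ with $\Delta_jS_j^T\succeq0$. Taking traces gives
$$2\ge\sum_j\|S_j\|_*\ge2\vartheta\sum_j|c_j|.$$
This proves the first inequality.

Suppose that $Fv=-r\sum_jc_j\Delta_jv$, with $\|v\|=1$, contractions $\Delta_j$, and $r\sum_j|c_j|\le1$. As $F$ is unitary, equality must hold in the triangle inequality. Thus $Fv=-(c_j/|c_j|)\Delta_jv$ for every $j$. Since $\|\Delta_jv\|=1$, we also have $\Delta_j^T\Delta_jv=v$. It follows that
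$$(Fv)^T(Fv)=(c_j/|c_j|)^2\,v^Tv\qquad\text{for every }j.$$
Two of these factors differ, so both quadratic forms vanish. This means $v_1^2+v_2^2=v_1^2-v_2^2=0$, a contradiction. □

**Example 1.** Let $c=(1,i)$ and $F=\operatorname{diag}(1,i)$. By Theorem 5.1, an optimal pair is $r$ times two orthogonal matrices with equal determinants. Multiplication by $\operatorname{diag}(1,-1)$ and complex conjugation reduce two reflections to two rotations. For rotations with angles $\phi_1,\phi_2$, scaled by $\sigma$, the determinant of the perturbed matrix is
$$i+\sigma(1+i)(\cos\phi_1+i\cos\phi_2)+2i\sigma^2\cos(\phi_1-\phi_2).$$
Its real part vanishes only if $\phi_2=\pm\phi_1$ modulo $2\pi$. The plus sign gives no zero. The minus sign gives $2\sigma^2=1+\xi+\xi^2$, with $\xi=2\sigma\cos\phi_1$. The minimum occurs at $\xi=-1/2$. Hence $r=\sqrt{3/8}\approx0.612$, whereas $s\le1/2$. ◇

A one-parameter formula nevertheless determines $r$ within a factor independent of $m$ and $n$. Suppose that the $c_j$ are not collinear, and write $\mathbf c_j=(\Re c_j,\Im c_j)^T$. Choose $\theta_j>0$ with $\sum_j\theta_j=1$ to minimize $\det K$, where
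$$K=\sum_j\theta_j^{-1}\mathbf c_j\mathbf c_j^T.$$
A minimizer exists, because the determinant tends to infinity at the boundary of the simplex. Up to normalization, the $\theta_j$ are the weights of Lewis [11].

**Proposition 5.3.** *For noncollinear $c_j$, let $G_\gamma z=\Re z+i\gamma^{-1}\Im z$ and*

$$r_0:=\sup_{0<\gamma\le1}\sigma_{2n-1}\left(G_\gamma F\Big(\sum_j\theta_j^{-1}\bar c_jG_\gamma^2c_j\Big)^{-1/2}\right).$$

*Then $r_0\le r\le\sqrt2\,r_0$.*

*Proof.* Apply Proposition 1.1 to the block column with blocks $\theta_j^{-1/2}c_jF^{-1}$. It shows that $r_0$ is the backward error for the joint norm
$$\big\|[\sqrt{\theta_1}\Delta_1\ \cdots\ \sqrt{\theta_m}\Delta_m]\big\|.$$
This norm is at most $\max_j\|\Delta_j\|$, so $r_0\le r$.

For the other inequality, fix $v$ and compare the images of the two unit balls under $(\Delta_j)\mapsto\sum_jc_j\Delta_jv$. In direction $u$, the support function for the maximum norm is $\sum_j\|N_j\|_*$, where $N_j=\Re(\bar c_juv^*)$. For the joint norm it is $\operatorname{tr}S^{1/2}$, where $S=\sum_j\theta_j^{-1}N_jN_j^T$. It suffices to prove $\operatorname{tr}S^{1/2}\le\sqrt2\sum_j\|N_j\|_*$.

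The Lagrange conditions for $\theta$ give $\mathbf c_j^TK^{-1}\mathbf c_j=2\theta_j^2$, and therefore $\mathbf c_j\mathbf c_j^T\preceq2\theta_j^2K$. Since $N_j$ depends linearly on $\mathbf c_j$, this implies $N_jN_j^T\preceq2\theta_j^2S$. Monotonicity of the matrix square root gives
$$Z_j:=(N_jN_j^T)^{1/2}\preceq\sqrt2\,\theta_jS^{1/2}.$$
Taking inverses on the range of $S$, we conclude that
$$\operatorname{tr}S^{1/2}=\sum_j\theta_j^{-1}\operatorname{tr}\big(Z_j^{1/2}S^{-1/2}Z_j^{1/2}Z_j\big)\le\sqrt2\sum_j\operatorname{tr}Z_j.\qquad\square$$

## 6. Kharitonov's theorem for matrix polynomials

For $n=1$ and real coefficients, (2.1) is an interval polynomial. Kharitonov [9] proved that it is stable if and only if four particular members are stable. Here *stable* means that all eigenvalues have negative real part. With

$$k_0(\lambda)=\epsilon_0-\epsilon_2\lambda^2+\epsilon_4\lambda^4-\cdots,\qquad k_1(\lambda)=\epsilon_1\lambda-\epsilon_3\lambda^3+\cdots,$$

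these members are $F_0\pm k_0\pm k_1$. Entrywise intervals for matrix polynomials were studied in [10]. For spectral norm balls, the two signs become orthogonal matrices.

**Theorem 6.1.** *Consider (2.1) with $n\ge2$ and $\epsilon_d<\sigma_n(A_d)$. The following statements are equivalent.*

1. *Every admissible matrix polynomial is stable.*
2. *$F_0+k_0Q_0+k_1Q_1$ is stable for all real orthogonal $Q_0,Q_1$.*
3. *$F_0+k_0X(\beta_0)+k_1X(\beta_1)$ is stable for all $x,y\in\mathcal I$ and $|\beta_0|=|\beta_1|=1$.*

*For rational data, these statements can be decided exactly in polynomial time.*

*Proof.* Let $\mathcal K$ be the family $F_0+k_0\Delta_0+k_1\Delta_1$, with contractions $\Delta_0,\Delta_1$. Its members are admissible, so statement 1 implies statements 2 and 3.

Suppose that statement 1 fails. We first show that $\mathcal K$ has an unstable member, using the separation into even and odd parts familiar from the scalar case [14]. If $F_0$ is unstable, there is nothing to prove. Otherwise, continuity of the eigenvalues gives an admissible polynomial with an eigenvalue $i\omega$. We have
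$$k_0(i\omega)=\sum_j\epsilon_{2j}\omega^{2j},\qquad k_1(i\omega)=i\omega\sum_j\epsilon_{2j+1}\omega^{2j}.$$
The even and odd parts of the perturbation at $i\omega$ can therefore be written as $k_0(i\omega)\Delta_0$ and $k_1(i\omega)\Delta_1$, with contractions $\Delta_0,\Delta_1$. So a member of $\mathcal K$ has the eigenvalue $i\omega$.

The union of the spectra of the members of $\mathcal K$ is a compact real pseudospectrum of the type defined in Section 1. It has a rightmost point with nonnegative real part. Applying Theorem 3.2 there shows that statement 3 fails.

The resulting right eigenvector has its real and imaginary parts in $\Pi_y$. It remains an eigenvector when the two isometries $\Pi_y\to\Pi_x$ are extended to orthogonal matrices. Thus statement 2 fails as well.

For the last assertion, apply Lemma 4.2 with $\tilde F=F_0$, $a=\varrho=0$, the radius $R$ from Section 2, and
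$$\zeta_+=k_0\beta_0+k_1\beta_1,\qquad \zeta_-=k_0\bar\beta_0+k_1\bar\beta_1,\qquad \beta_j=\frac{2z_{j+1}}{1+|z_{j+1}|^2}.$$
Each $\beta_j$ ranges over the closed unit disc. By the equivalence just proved, the test succeeds exactly when statement 1 fails. □

## 7. Concluding remarks

The common rank-one structure found in [13] has an exact real counterpart in every dimension $n\ge2$. It makes the real pseudospectral abscissa computable globally in polynomial time, under the assumptions of Theorem 4.4, however many coefficient matrices are perturbed independently. It also yields a matrix form of Kharitonov's theorem with an exact polynomial-time stability test.

Algorithm 1 has not been implemented. For numerical work, equations (5.2) are a more natural starting point: for interior parameters they require a singular value decomposition and a search over three real variables. Theorem 5.1 certifies a solution when it corresponds to the second smallest singular value, although Proposition 5.2 shows that such a certificate need not exist. A global method with a small exponent remains to be found.

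## Appendix A. Common shape matrices

Let $D\in\mathbb C^{n\times k}$ and $E\in\mathbb C^{l\times n}$, with $k,l\ge2$ and $\|D\|,\|E\|\le1$. Replace (1.2) by

$$\delta A_j=\epsilon_jD\Delta_jE,\qquad \Delta_j\in\mathbb R^{k\times l},\qquad\|\Delta_j\|\le1.$$

Every boundary point of the resulting pseudospectrum is attained with $\Delta_j=-X(\beta_j)$, where $|\beta_j|=1$ and $x\in\mathbb C^k$, $y\in\mathbb C^l$ are unit isotropic vectors.

To see this, follow the proof of Lemma 3.1. Observation (a) is unchanged, and (b) holds with $N_j=\Re\big(\bar c_j(D^*u)(Ev)^*\big)$. If $D^*u=0$ or $Ev=0$, every tuple is minimizing by (a). Otherwise, apply the two cases to $D^*u$ and $Ev$. Each replacement preserves either all $\Delta_jEv$ or all $\Delta_j^TD^*u$, as required. Passing to a boundary point uses only compactness in $(x,y,\beta)$.

For rational $D,E$, Theorem 4.4 also carries over. The residual in Lemma 4.2 becomes
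$$w-\zeta_+(y^*Ev_0)Dx-\zeta_-(y^TEv_0)D\bar x,$$
whose squared norm still involves a fixed number of quadratic forms. All norm estimates are unchanged.
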